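# Tight VC Dimension Bounds for Feature Decomposition with Oblivious Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the VC dimension of mutually exclusive oblivious decision trees that are combined by Naive Bayes. Suppose that $\omega$ trees on $n$ binary attributes have $l_1,\dots,l_\omega$ layers, with $s$ layers and $F$ terminal nodes in total, and let

$$Q=s\log_2 n-\omega\log_2\omega-\sum_{k:\ l_k^2>s}l_k\log_2\frac{l_k^2}{s}.$$

We prove that the VC dimension is $\Theta(F+Q)$, with universal constants, for every choice of the parameters. More precisely, it equals $Q\pm O(F\log(2+Q/F))$, so it is $(1+o(1))Q$ whenever it is superlinear in $F$. The upper and lower bounds of Maimon and Rokach for this class are both off by unbounded factors for some parameters.

## 1 Introduction and Motivation

A classifier that uses many attributes usually needs many training instances. Feature decomposition addresses this difficulty by dividing the attributes into disjoint subsets, fitting a small model to each subset and combining the predictions. The learner must then decide how many subsets to use and how large each model may grow. These decisions require a measure of the capacity of the combined classifier.

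Maimon and Rokach [8] took the models to be oblivious decision trees, combined them by Naive Bayes, and measured capacity by the VC dimension $d$. Their main theorem states that

$$F-\omega+1\ \le\ d\ \le\ \begin{cases}F+\log U&\omega=1,\\ 2(F+1)\log(2e)+2\log U&\omega>1,\end{cases}\tag{1}$$

where $t_k$ is the number of terminal nodes of tree $k$ and

$$U=\frac{n!}{(n-s)!}\prod_{k=1}^{\omega}\binom{2t_k-4}{t_k-2}.$$

Note that $\log U=s\log n\pm O(F)$. Each side of (1) has a weakness:

- The lower bound uses one fixed structure. It gives no credit for choosing the attributes, distributing them among the trees or ordering them.
- The upper bound charges for every ordering of the attributes, although many orderings treat a given sample in the same way.
- For several trees, the upper bound also doubles the cost of the structure.

This paper closes the gap up to a universal constant, and finds the leading constant whenever $d/F\to\infty$. The answer changes form at depth $\sqrt s$. Up to that depth the whole ordering of a tree contributes to the leading term. Beyond it only part of the ordering does.

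The remainder has three parts. Sections 2–4 review earlier work and define the problem. Sections 5 and 6 prove the bounds, first counting the partitions made by one tree and then treating several trees. Section 7 derives the consequences.

## 2 Earlier Approaches

Rokach and Maimon [12] and Rokach [11] continued to use VC bounds of the type (1) to guide the search for a decomposition. Dividing $U$ by $\omega!$ to account for interchanging trees is a refinement that we recall from this later work, and we do not claim it. It does not remove the weaknesses listed above. We know of no earlier matching bounds for this class.

For ordinary decision trees on binary attributes, Simon [14] found the VC dimension of trees of bounded rank. Mansour [9] stated that for $N$ nodes it lies between $\Omega(N)$ and $O(N\log n)$, and Yıldız [15] gave recursive lower bounds. Leboeuf et al. [6] obtained upper bounds for real-valued attributes by counting the partitions of a sample. We also count partitions. In an oblivious tree, however, all branches share one ordering, and our task is to bound what that ordering contributes.

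Schmitt [13] proved an $\Omega(n\log n)$ lower bound for nonoverlapping threshold networks, which also use each input once. Eisenstat and Angluin [5] showed that a union of many hypotheses can gain a logarithmic factor in VC dimension. Our lower bound exhibits related effects. Its starting point is the device used by Littlestone [7] for disjunctions, in which a pool of attributes displays all patterns on a small group of points.

The upper bound borrows three tools. Lemma 1 is the known fact that an acyclic orientation of a hypergraph is determined by its in-degrees (see [3]), and its proof resembles Chow's argument for threshold functions [4]. The decomposition of a tree into long paths is standard (see [2]). Routing a point by a few selected attributes, and comparing it with a representative afterwards, is the search method of Patricia tries [10].

## 3 Notation

The following notation is used below.

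- $\log$ is the logarithm to base 2, and $\log^+x=\max\{0,\log x\}$.
- $A$ is a set of $n$ binary attributes, and $x_v$ is the value of attribute $v$ at the point $x\in\{0,1\}^A$.
- An *oblivious tree* with $l\ge1$ layers is a binary decision tree of depth exactly $l$. Every internal node has two children. Internal nodes of the same depth test the same attribute, and different depths use different attributes. As in [8], a node may be left unsplit, so the number $t$ of terminal nodes satisfies $l+1\le t\le2^l$.
- $\boldsymbol L=(l_1,\dots,l_\omega)$ and $\boldsymbol T=(t_1,\dots,t_\omega)$ list the numbers of layers and terminal nodes. We always assume that $l_k\ge1$ and $l_k+1\le t_k\le 2^{l_k}$.
- $s=\sum_k l_k$ and $F=\sum_k t_k$. We assume $s\le n$. Note that $F\ge s+\omega\ge2\omega$.
- $Q=s\log n-\omega\log\omega-\sum_k l_k\log^+(l_k^2/s)$.

## 4 The Problem Formulation

The Naive Bayesian combination adds the log-odds reported by the trees and corrects for the prior. The combined classifier therefore predicts class 1 exactly when

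$$\theta+f_1(x)+\dots+f_\omega(x)>0,\tag{2}$$

where $f_k(x)$ is a real weight attached to the terminal node that $x$ reaches in tree $k$.

Every choice of weights and of $\theta$ arises from a Naive Bayes model. Give the terminal nodes of tree $k$ equal probabilities under class 0, and probabilities proportional to $e^{f_k}$ under class 1. The prior then absorbs the constants. The problem is as follows:

*Given $n$, $\boldsymbol L$ and $\boldsymbol T$, find the VC dimension $d$ of the classifiers (2), where the trees use pairwise disjoint sets of attributes and tree $k$ is any oblivious tree with $l_k$ layers and $t_k$ terminal nodes.*

## 5 The Single Oblivious Decision Tree

Fix a set $G$ of $l$ attributes. There are at most $l!\,4^t$ oblivious trees with attribute set $G$ and $t$ terminal nodes. This section shows that on a sample of moderate size they induce far fewer partitions.

Call a subset of $G$ a *query*. Given an ordering of $G$, the *answer* to a nonempty query is its first element. Empty queries have no answer. The *tally* of an indexed family of queries records, for each attribute, how many of the queries have that answer.

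**Lemma 1.** *If two orderings give the same tally on a family of queries, then they give the same answer to every query in the family.*

*Proof.* Measure positions in the first ordering. For each nonempty query, the position of the first answer is at most the position of the second. Since the tallies agree, the two sums of positions agree. Hence equality holds for each query. ∎

**Lemma 2.** *Let $S$ be a set of $m\ge1$ points, and let $\Lambda\ge1$ be an integer with $m+l\le t2^\Lambda$. The terminal nodes of the oblivious trees with attribute set $G$ and $t$ terminal nodes induce at most*

$$2^{23t}\binom{m+l}{l}\binom{\Lambda l+2t}{t}$$

*different partitions of $S$.*

*Proof.* We attach a record to each tree and show that a decoder who knows $S$, $G$, $t$ and $\Lambda$ can recover the partition from the record. All answers refer to the ordering of the tree, which the decoder does not know.

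Let $w_v\ge1$ be the number of internal nodes that test $v$. The record begins with the vector $(w_v)_{v\in G}$. Since $\sum_v w_v=t-1$, there are at most $2^t$ possibilities.

*Paths.* Delete all nodes that no point of $S$ reaches. A remaining internal node has one or two children, and in the latter case we call it a *fork*. Heights are measured in this pruned tree. At each internal node choose a child of greatest height, called its *long* child. The other child of a fork is *short*.

Starting from the root or from a short child, follow long children down to a terminal node. This divides the tree into *paths*. The first node of a path is its *head*. The *length* of a path is the height of its head, which equals its number of internal nodes. The lengths therefore sum to less than $t$.

The root path has *generation* 0. A path whose head is the short child of a fork on $P$ *hangs* from $P$, and its generation is one more than that of $P$. Let $S_P$ be the set of points that reach the head of $P$. We need the following fact:

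$$\text{if an internal node on a path of generation } j \text{ tests } v,\text{ then } w_v\ge j+1.\tag{3}$$

Indeed, the route to this node takes a short child at $j$ forks. At each of them, the subtree of the long child extends at least as deep as the subtree of the short child. It therefore contains an internal node at the depth of the given node. These $j$ subtrees are disjoint and do not contain the given node, which proves (3).

Call a path of generation $j$ *major* if it contains a fork and has length at least $\Lambda+j$. Otherwise call it *minor*. A major path other than the root path hangs from a major path. If $r_j$ is the number of major paths of generation $j$, then

$$\sum_j(\Lambda+j)\,r_j\le t.\tag{4}$$

For a major path $P$, let $v_P$ be the attribute tested at its last fork. Choose a *guide* $x^P\in S$ that reaches the terminal node of $P$. Choose also a *witness* in $S$ that reaches the short child of the last fork. Put $\Delta(x,P)=\{v\in G:x_v\ne x^P_v\}$. Because the tree is oblivious, every $x\in S_P$ has the following property:

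(∗) If $x$ leaves $P$ at a fork testing $v$, then $v$ is the first element of $\Delta(x,P)$. If $x$ never leaves $P$, then all elements of $\Delta(x,P)$ come after $v_P$.

*Stage 1: approximate routing.* Let $R_j$ and $R'_j$ be the sets of guides and witnesses of generation $j$. Let $V_j$ consist of the attributes $v_P$ of the major paths of generation $j$, together with the attributes of the forks at which major paths of generation $j+1$ hang. Then $|R_j|=|R'_j|=r_j$ and $|V_j|\le r_j+r_{j+1}$.

For each major path we define a set $X_P\supseteq S_P$. For the root path, $X_P=S$. In round $j$, ask the query $\Delta(x,P)\cap V_j$ for every major path $P$ of generation $j$ and every $x\in X_P$. If a major path $P'$ hangs from $P$ at a fork testing $v$, let $X_{P'}$ be the set of points of $X_P$ whose answer is $v$. By (∗), $X_{P'}\supseteq S_{P'}$. By induction, the sets $X_P$ of one generation are disjoint.

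For every $j$, record $R_j$, $R'_j$, $V_j$ and the tally of round $j$. Suppose that the decoder knows the sets $X_P$ of generation $j$. Each of them contains exactly one point of $R_j$, its guide, and exactly one point of $R'_j$, its witness. The decoder thus knows the queries, and by Lemma 1 it knows their answers. The answer for the witness is $v_P$. Group the points of each $X_P$ by their answers. The groups that meet $R_{j+1}$ are exactly the sets $X_{P'}$ of the next generation.

In this way the decoder recovers all the sets $X_P$, the guides and the attributes $v_P$. It also learns from which path, and at which attribute, each major path hangs.

To count these records, consider sequences $(Y_j)_{j\ge0}$ of subsets of a set of size $M\le t2^\Lambda$, subject to $\sum_j(\Lambda+j)|Y_j|\le B$. Giving each sequence the weight $\prod_j2^{-(\Lambda+j)|Y_j|}\ge 2^{-B}$ shows that their number is at most

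$$2^B\prod_{j\ge0}\left(1+2^{-\Lambda-j}\right)^M\le2^Be^{2t}.$$

By (4), this applies to $(R_j)$ and $(R'_j)$ with $B=t$, and to $(V_j)$ with $B=2t$. The tally of round $j$ consists of $|V_j|$ nonnegative integers $c_1,c_2,\dots$ with sum at most $m$. It is encoded by the subset $\{c_1+1,\ c_1+c_2+2,\dots\}$ of $\{1,\dots,m+l\}$, which has $|V_j|$ elements. So the bound also applies to the tallies, with $B=2t$. Stage 1 has at most $2^{6t}e^{8t}\le2^{18t}$ possible records.

*Stage 2: exact departures.* Put $W_j=\{v:w_v\ge j+1\}$. For every $j$, every major path $P$ of generation $j$ and every $x\in X_P$, form the query

$$\bigl(\Delta(x,P)\cap W_j\bigr)\cup\{v_P\}.$$

The decoder already knows all these queries, so we record just one tally $(c_v)$ for the whole family. By Lemma 1, it determines all the answers.

Let $x\in S_P$. By (3) and (∗), if $x$ leaves $P$, then its answer is the attribute at which it leaves, and this attribute lies in $\Delta(x,P)$. If $x$ does not leave $P$, its answer is $v_P$, which is then not in $\Delta(x,P)$. Working down from the root, the decoder therefore recovers $S_P$ for every major path, and the place where each point of $S_P$ leaves it.

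The decoder now has a partition of $S$ into *pieces* of two kinds. One kind is the set of points at the terminal node of a major path. The other is a set $S_{P'}$, where $P'$ is minor and hangs from a major path. If the root path is minor, the only piece is $S$.

Each point gives at most one query in each generation $j$. Its answer lies in $W_j$, since $v_P\in W_j$ by (3). Hence

$$\sum_v\frac{c_v}{w_v^2}\le m\sum_{j\ge0}\frac1{(j+1)^2}\le2m.$$

Specify $c_v$ by its quotient and remainder on division by $w_v^2$. Using $w_v\le2^{w_v-1}$, the number of possible tallies is at most

$$\binom{2m+l}{l}\prod_vw_v^2\le2^l\binom{m+l}{l}4^{t-1-l}\le4^t\binom{m+l}{l}.$$

*Stage 3: the remaining subtrees.* We refine the pieces in rounds $i=0,1,\dots$. For each piece that is not yet final, record one bit stating whether all its points reach the same terminal node. If they do, the piece is final. Otherwise ask the query consisting of the attributes that are not constant on the piece. Its answer is the attribute of the next fork that these points reach. Split the piece by that attribute and pass both parts to the next round.

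Record the tally of each round. By Lemma 1 the decoder can carry out this process, which ends with the required partition. Fewer than $2t$ pieces occur. Listing their bits by round, and within a round by a fixed ordering of the subsets of $S$, gives at most $4^t$ possibilities after padding.

Suppose that a split in round $i$ uses attribute $v$. It occurs in the subtree of the head of a minor path $P'$ that gave one of the initial pieces. Let $j$ be the generation of $P'$. The topmost fork of this subtree lies on $P'$, so $P'$ has length less than $\Lambda+j$. Thus $i<\Lambda+j$. The fork being used has generation at least $j$, so (3) gives $i<\Lambda+w_v$.

The tallies of this stage are therefore supported on at most $\Lambda l+t$ known pairs $(i,v)$, and their total is less than $t$. There are at most $\binom{\Lambda l+2t}{t}$ possibilities. Multiplying the counts for the vector $(w_v)$ and for the three stages proves the lemma. ∎

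## 6 The VC Dimension of Multiple Oblivious Decision Trees

Two more lemmas precede the main theorem. The first rewrites $Q$, up to a small error, as a sum of nonnegative terms.

**Lemma 3.** *Let*

$$Q_0=\omega\log\frac ns+\sum_k(l_k-1)\left(\log\frac n{l_k}+\log\min\Bigl\{l_k,\frac s{l_k}\Bigr\}\right).$$

*Then $Q\ge0$ and $|Q-Q_0|\le s$.*

*Proof.* The expression in the large parentheses equals $\log n-\log^+(l_k^2/s)$. Hence

$$Q-Q_0=\omega\log(s/\omega)-\sum_k\log^+(l_k^2/s).$$

Both $\omega\log(s/\omega)$ and the sum lie in $[0,s]$, because $\log^+(l_k^2/s)\le\log l_k\le l_k$.

Convexity gives $a\log a+b\log b\le(a+b-1)\log(a+b-1)$ for $a,b\ge1$. Repeated application yields $\omega\log\omega+\sum_kl_k\log l_k\le s\log s$, and so $Q\ge0$. ∎

The second lemma lets many choices share one pool without conflict. Call a table with $r$ rows and entries $M(i,c)\in\{0,1\}^b$ *universal* if, for all $p_1,\dots,p_r\in\{0,1\}^b$, there are distinct columns $c_1,\dots,c_r$ with $M(i,c_i)=p_i$ for every $i$. For $\xi\ge0$ put

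$$\varphi(\xi)=\max\{0,\ \xi-2\log(\xi+2)-5\}.$$

This function is nondecreasing. Consequently, for $\xi,a,\delta\ge0$,

$$\xi\ge a-\delta\quad\Longrightarrow\quad\varphi(\xi)\ge a-\delta-2\log(a+2)-5.\tag{5}$$

**Lemma 4.** *For all integers $1\le g\le q$ there is a universal table with $q$ columns, $r\le g$ rows and $b$-bit entries such that $rb\ge g\,\varphi(\log q)$.*

*Proof.* Let $\xi=\log q$. If $\varphi(\xi)=0$, take no rows. Otherwise $\xi>5$, and we set

$$r=\min\{g,\lfloor q-q/\xi\rfloor\},\qquad b=\lfloor\xi-2\log\xi-2\rfloor\ge1.$$

Choose the entries independently and uniformly at random. Suppose that the table is not universal. By Hall's marriage theorem, for some $1\le i\le r$ there are $i$ rows, a pattern for each of them, and $i-1$ columns outside which none of these rows contains its pattern.

There are at most $q^{3i}$ such choices. At least $q/\xi$ columns lie outside, so each choice has probability at most

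$$\exp(-i\,2^{-b}q/\xi)\le e^{-4i\xi}\le q^{-4i}.$$

Since $\sum_{i\ge1}q^{-i}<1$, a universal table exists. Finally, $r/g\ge1-2/\xi$ and $b\le\xi$. Hence $rb\ge g(b-2)\ge g\,\varphi(\xi)$. ∎

**Theorem 1.** *Consider $\omega$ mutually exclusive oblivious decision trees on $n$ binary attributes, with $\boldsymbol L$ layers and $\boldsymbol T$ terminal nodes, combined by Naive Bayes. The VC dimension of this class satisfies*

$$d\le\min\left\{Q+3F\log\Bigl(2+\frac QF\Bigr)+55F,\ \ 2Q+88F\right\}$$

*and*

$$d\ge\max\left\{Q-8s\log\Bigl(2+\frac Qs\Bigr)-34s,\ \ F-\omega+1\right\}.$$

*Proof.* **The upper bound.** Let $S$ be a shattered set of $m$ points. We may assume $m\ge\max\{F,Q\}$. We count the attribute sets of the trees, then their partitions of $S$, and then the dichotomies.

There are at most $n^s/\prod_kl_k!$ tuples of disjoint attribute sets of the prescribed sizes. Interchanging trees with the same pair $(l_k,t_k)$ does not change the classifier, and these interchanges act freely on the tuples. The order of this group is $\omega!$ divided by the number of distinct rearrangements of the sequence of pairs. A rearrangement is determined by a composition of $s$ and a composition of $F$, so there are at most $4^F$ rearrangements. It therefore suffices to consider at most

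$$\frac{4^Fn^s}{\omega!\,\prod_kl_k!}\tag{6}$$

tuples.

Fix one tuple, and let $\Pi_k$ be the number of partitions of $S$ available to tree $k$. Call the tree *deep* if $l_k^2>s$. For a tree that is not deep we use $\Pi_k/l_k!\le4^{t_k}$. For a deep tree we apply Lemma 2 with $\Lambda_k=\lceil\log(2m/l_k)\rceil$. Since $\binom{m+l_k}{l_k}\le(2m)^{l_k}/l_k!$ and $l_k!\ge(l_k/e)^{l_k}$, this gives

$$\frac{\Pi_k}{l_k!}\le2^{23t_k}\left(\frac s{l_k^2}\right)^{l_k}\left(\frac{2e^2m}s\right)^{l_k}\binom{\Lambda_kl_k+2t_k}{t_k}.\tag{7}$$

A deep tree has $l_k\ge2$, so its term in $Q_0$ is at least $2(l_k-1)\log(s/l_k)\ge l_k\log(s/l_k)$. By Lemma 3,

$$\sum_{k\text{ deep}}\Lambda_kl_k\le Q_0+s\log\frac ms+2s\le5m.$$

Hence the product of the binomial coefficients in (7), over the deep trees, is at most $\sum_{i\le F}\binom{7m}{i}\le(7em/F)^F$.

Once the partitions are fixed, the left side of (2) ranges over a space of functions on $S$ of dimension at most $F$. The positivity sets of such a space have VC dimension at most $F$. By Sauer's lemma they give at most $(em/F)^F$ dichotomies (see [1]).

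Multiply these counts with (6), use $\omega!\ge(\omega/e)^\omega$, and take logarithms. Since $S$ is shattered,

$$m\le Q+25F+\omega\log e+s\log\frac{2e^2m}s+F\log\frac{7em}F+F\log\frac{em}F.$$

Now $\omega\le s\le F$ and $s\log(m/s)\le F\log(m/F)+F$. With $x=m/F$ we obtain

$$x\le Q/F+3\log x+38.$$

As $3\log x\le x/2+6$, it follows that $x\le2Q/F+88\le44(2+Q/F)$. Substituting this into the logarithm gives $x\le Q/F+3\log(2+Q/F)+55$. Both upper bounds follow.

**The lower bound.** The bound $F-\omega+1$ is due to [8]. For a fixed structure, the functions in (2) form a linear space of that dimension, because a sum of functions of disjoint sets of attributes vanishes only if each summand is constant. Such a space takes arbitrary values on some set of $F-\omega+1$ points.

For the other bound, fix for each tree a shape in which the all-zero route has length $l_k$. This can be arranged by exchanging children along a deepest route. Give a common weight to all terminal nodes in each subtree that branches off this route, and give weight $-1$ to the end of the route. The tree then acts as a list. It returns the weight of the first of its attributes that equals 1, and it returns $-1$ if there is none. We are free to choose the attributes, their order and their weights. We take $\theta=1/2$.

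*Step 1: roles of the layers.* Put $\lambda=2+Q/s$ and $\rho=\lfloor n/s\rfloor$. Each tree has $l_k$ *slots*, each to be filled by one attribute. Give each of the $s$ slots its own set of $\rho$ attributes. One slot of each tree is its *gate*.

A tree with $l_k\ge2$ belongs to *class* $j=\lfloor\log(s/l_k)\rfloor$. Thus $\ell_j/2<l_k\le\ell_j$, where $\ell_j=s2^{-j}$. For each nonempty class define

$$N_j=\sum_{k\text{ in class }j}(l_k-1),\qquad\beta_j=\frac{N_j}{8\lambda\ell_j},\qquad\gamma_j=\left\lfloor\min\Bigl\{\frac{\ell_j}{8\lambda},\beta_j\Bigr\}\right\rfloor.$$

In each tree of class $j$, designate $2\gamma_j$ further slots as *markers*. They are indexed by $(i,\varepsilon)$ with $1\le i\le\gamma_j$ and $\varepsilon\in\{0,1\}$. Each marker is filled once and for all by one of its own attributes. Since $l_k-1\ge l_k/2>\ell_j/4$, we have

$$2\gamma_j\le(l_k-1)/\lambda.\tag{8}$$

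The remaining slots are *carriers*, numbered $1,2,\dots$ within each tree. The carriers of class $j$ that have the same number form a *block*. There are at most $\ell_j$ blocks in class $j$, and a block contains at most one carrier from each tree. The *pool* of a block of $g$ carriers is the union of their attribute sets, so it has $g\rho$ elements.

If $\gamma_j\ge1$, divide each block of class $j$ into *teams* of $\gamma_j$ carriers, leaving fewer than $\gamma_j$ carriers over. If $\gamma_j=0$, the class has no teams.

*Step 2: the points.* There are three kinds of points. Each point is *owned* by one or more trees. All attributes of the gate of tree $k$ equal 1 at every point that tree $k$ does not own. Any coordinate not specified by this rule or below is 0.

- *Gate points.* Each tree is the sole owner of $\lfloor\log\rho\rfloor$ points on which the attributes of its gate display every binary pattern.
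- *Selection points.* For a block of $g$ carriers, take a table $M$ from Lemma 4 with $q=g\rho$. Identify its columns with the pool, and assign its rows to distinct carriers of the block. For each row $i$ create $b$ points, owned only by the tree of that carrier. On these points, each pool attribute $v$ takes the values $M(i,v)$.
- *Order points.* For a team of size $\gamma$, take a table $M'$ from Lemma 4 with $g=q=\gamma$, and let its entries have $b'$ bits. Identify its columns with the members of the team. For each row $i$ create $b'$ points, owned by the $\gamma$ trees of the team. Every attribute in the pool of the team's block equals 1 on these points. At the $h$-th of these points, in the tree of member $c$, the marker $(i,\varepsilon)$ equals 1, where $\varepsilon$ is the $h$-th bit of $M'(i,c)$.

*Step 3: shattering.* Let a labeling of all the points be given.

Fill each gate with an attribute whose pattern on the gate points of its tree equals their labels. In each block, universality provides distinct pool attributes for the carriers that have rows, each matching the labels of the selection points of its row. Fill the other carriers of the block with unused pool attributes. The trees now use $s$ different attributes.

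In each team, universality assigns to each row $i$ a different member $c_i$ such that $M'(i,c_i)$ equals the labels of the order points of that row.

Order each tree as follows. The gate comes first. The markers follow in the order $(1,0),(1,1),(2,0),(2,1),\dots$. A carrier that was assigned to row $i$ of its team is inserted between $(i,0)$ and $(i,1)$. All other carriers come after the markers. Carriers in the same gap may be ordered arbitrarily.

Give the gate weight 0 and every carrier weight 1. In a tree of class $j$, give both markers with index $i$ the weight $-\mu_i$, where

$$\mu_i=\frac{i}{\gamma_j-i+1}.$$

A tree contributes 0 at every point that it does not own. At a gate point, the owner contributes 0 if the label is 1, and $-1$ otherwise. At a selection point, the owner contributes 1 if the label is 1, and $-1$ otherwise. These points are classified correctly.

Now consider an order point in row $i$ of a team of size $\gamma$. In each owning tree exactly two of the chosen attributes equal 1: the carrier belonging to the team, and one marker with index $i$.

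The trees of $c_1,\dots,c_{i-1}$ meet the carrier first, and each contributes 1. The tree of $c_i$ meets the carrier first exactly when its marker is $(i,1)$, that is, when the label is 1. The other $\gamma-i$ owners meet the marker first. The sum of the contributions is therefore

$$\begin{cases}i-(\gamma-i)\mu_i=\mu_i>0&\text{if the label is }1,\\ i-1-(\gamma-i+1)\mu_i=-1&\text{if the label is }0.\end{cases}$$

So every labeling is realized. In particular, the points are distinct.

*Step 4: the number of points.* There are at least $\omega\log(n/s)-\omega$ gate points. By Lemma 4, we may credit each carrier in a block of size $g$ with $\varphi(\log(g\rho))$ selection points. We may also credit each team member in class $j$ with $\varphi(\log\gamma_j)$ order points.

Call a carrier of class $j$ *good* if its block has size at least $\beta_j$ and, when $\gamma_j\ge1$, it belongs to a team. Each block has at most $\beta_j$ carriers that are not good. By (8), class $j$ has at least

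$$(1-1/\lambda)N_j-\ell_j\beta_j\ge(1-2/\lambda)N_j$$

good carriers. Define

$$a_j=\log\frac{2n}{\ell_j},\qquad a'_j=\log\min\Bigl\{\ell_j,\frac{2s}{\ell_j}\Bigr\},\qquad\delta_j=\log\frac{32\lambda s}{N_j}.$$

Then $0\le a'_j\le a_j$ and $\delta_j\ge0$. Since $\rho\ge n/(2s)$, we have $\log(\beta_j\rho)\ge a_j-\delta_j$. Also,

$$\min\{\ell_j/(8\lambda),\beta_j\}\ge2\cdot2^{a'_j-\delta_j}.$$

Hence $\log\gamma_j\ge a'_j-\delta_j$ if $\gamma_j\ge1$, and $a'_j-\delta_j<0$ if $\gamma_j=0$. By (5), in either case a good carrier is credited with at least $a_j+a'_j-E_j$ points, where

$$E_j=2\delta_j+4\log(a_j+2)+10.$$

For a tree $k$ of class $j$ we have $a_j\ge\log(n/l_k)$ and $a'_j\ge\log\min\{l_k,s/l_k\}$. All credits are nonnegative, so summing them gives

$$d\ge(1-2/\lambda)Q_0-\omega-\sum_jN_jE_j.\tag{9}$$

It remains to bound the last sum. Put $p_j=N_j/s$, so that $\sum_jp_j\le1$. For a tree $k$ of class $j$ we have $j+1\le a_j\le\log(n/l_k)+1$. Lemma 3 then gives

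$$\sum_jp_j(j+1)\le\sum_jp_ja_j\le(Q_0+s)/s\le\lambda.$$

By concavity, $\sum_jp_j\log(a_j+2)\le\log(\lambda+2)\le\log\lambda+1$.

Next let $\pi_j=e^{-(j+1)/\lambda}/\lambda$, so that $\sum_{j\ge0}\pi_j\le1$. From $p_j\ln(\pi_j/p_j)\le\pi_j$ we obtain

$$\sum_jp_j\ln\frac1{p_j}\le1+\sum_jp_j\Bigl(\ln\lambda+\frac{j+1}\lambda\Bigr)\le\ln\lambda+2.$$

Thus $\sum_jp_j\delta_j\le2\log\lambda+8$, and $\sum_jN_jE_j\le s(8\log\lambda+30)$.

Finally, $Q-s\le Q_0\le\lambda s$ and $\omega\le s$. Inequality (9) yields $d\ge Q-8s\log\lambda-34s$, as required. ∎

## 7 The Link between Tree Depth and VC Dimension

The two sides of Theorem 1 match in the following sense.

**Corollary 1.** *For all $n$, $\boldsymbol L$ and $\boldsymbol T$,*

$$\frac{F+Q}{202}\le d\le88(F+Q)\qquad\text{and}\qquad|d-Q|\le8F\log\Bigl(2+\frac QF\Bigr)+55F.$$

*In particular, $d/Q\to1$ along every sequence of parameters for which $Q/F\to\infty$, or equivalently $d/F\to\infty$.*

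*Proof.* If $Q/s\ge200$, the first lower bound of Theorem 1 is at least $Q/2$. Otherwise $d\ge F-\omega+1>s>Q/200$. In both cases $d\ge F/2$, so $F+Q\le202d$. The upper bound $88(F+Q)$ is immediate. The estimate for $|d-Q|$ follows from Theorem 1, because $s\le F$ and $x\log(2+Q/x)$ increases with $x$. ∎

For a single tree we have $Q=l\log(n/l)$, and so

$$d=\Theta\bigl(t+l\log(n/l)\bigr).$$

The ordering of the layers then contributes only $O(t)$. For several trees the situation is different, as Table 1 shows.

**Table 1.** Leading terms when all $n$ attributes are used and all trees have $l$ layers and $O(l)$ terminal nodes. The exponent $\alpha$ is fixed.

| Layers per tree | Lower bound in (1) | Upper bound in (1) | VC dimension |
|---|---|---|---|
| $l=2$ | $\Theta(n)$ | $2n\log n$ | $\frac12n\log n$ |
| $l=n^{\alpha+o(1)}$, $0<\alpha\le\frac12$ | $\Theta(n)$ | $2n\log n$ | $n\log n$ |
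| $l=n^{\alpha+o(1)}$, $\frac12<\alpha<1$ | $\Theta(n)$ | $2n\log n$ | $(2-2\alpha)\,n\log n$ |
| $l=n$ | $\Theta(n)$ | $n\log n$ | $\Theta(n)$ |

In the two middle rows, distributing the attributes among the trees contributes $(1-\alpha)n\log n$. Ordering them contributes a further $\min\{\alpha,1-\alpha\}\,n\log n$. These are the selection points and the order points of the proof. The table shows that neither side of (1) gives the order of $d$ in general.

## 8 Summary and Future Work

We have determined the VC dimension of the feature decomposition classifiers of [8] up to a universal constant for all parameters. We have also found its leading term whenever it is superlinear in the number of terminal nodes.

The numerical constants have not been optimized, and for small models the upper bound in (1) can be smaller than ours. Three questions remain open: the leading constant when $Q=O(F)$, the exact second-order term, and the corresponding formula for attributes with more than two values.
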